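\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Solve}{\operatorname{Solve}}
\newcommand{\lmo}{\textit{lmo}}

\title{Optimal Stochastic Frank-Wolfe Rates for Composite Problems\\ from the Dual Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

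\begin{document}
\maketitle

\begin{abstract}
Semidefinite programs with a stochastic objective and many affine constraints are a standard target for conditional gradient methods. After $k$ samples and $k$ linear minimizations, the method of Locatello, Yurtsever, Fercoq and Cevher has objective residual $\cO(k^{-1/3})$ and feasibility gap $\cO(k^{-5/12})$. Later work improved both rates to $\cO(k^{-1/2})$. We show that the number of linear minimizations needed for the non-smooth term is one integral of the diameters of the dual level sets. Our method attains this integral with an optimal number of samples, and we prove a matching lower bound for every growth profile of the diameters. The bounds are dimension-free and tight up to constant factors and an additive logarithm. Under Slater's condition, the objective residual is $\cO(k^{-1/2})$ and the feasibility gap is $e^{-\Omega(k)}$, also for equality constraints. If the dual grows quadratically, $\cO(1/\epsilon)$ linear minimizations suffice, as for a smooth problem.
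\end{abstract}

\section{Introduction}
This paper concerns the stochastic composite problem studied by Locatello, Yurtsever, Fercoq and Cevher~\cite{LYFC}:
\begin{equation}\tag{P}\label{P}
\underset{x\in\X}{\text{minimize}}\quad F(x):=f(x)+g(Ax),\qquad f(x):=\E_\omega f(x,\omega).
\end{equation}
Its ingredients are:\\
$\triangleright$ a compact convex set $\X\subset\R^n$, accessed through a linear minimization oracle (\lmo);\\
$\triangleright$ a convex function $f$ with $L$-Lipschitz gradient on $\X$, accessed through stochastic gradients;\\
$\triangleright$ a linear map $A:\R^n\to\R^d$;\\
$\triangleright$ a proper closed convex function $g$ on $\R^d$, accessed through its proximal operator.

The main cases are a Lipschitz regularizer $g$, and the indicator $g$ of a closed convex set $\K$, which imposes $Ax\in\K$. The best general guarantees we know for conditional gradient methods (CGM) take $\cO(\epsilon^{-2})$ calls to the \lmo\ to bring the objective residual and the feasibility gap below $\epsilon$.

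Let $w(\eta)$ be the diameter of the set of $\eta$-optimal dual points, let $R$ bound the diameter of $A\X$, and let $\Lambda$ be the weight given to infeasibility in the error. We show that the cost of the term $g(Ax)$, in \lmo\ calls, is
\[
R^2\int_\epsilon^\infty\frac{\min\{\Lambda,w(\eta)\}^2}{\eta^3}\,d\eta .
\]
The familiar order $\epsilon^{-2}$ results from bounding the minimum by $\Lambda$. The contributions are these.
\begin{itemize}
\item[$\triangleright$] A CGM variant attains the integral with an optimal number of samples, under the assumptions of~\cite{LYFC} (Theorem~\ref{thm:main}).
\item[$\triangleright$] For Lipschitz $g$ it needs $o(\epsilon^{-2})$ \lmo\ calls whenever the dual solution is unique, and $\cO(\epsilon^{-1})$ under quadratic dual growth (Corollary~\ref{cor:lip}).
\item[$\triangleright$] For affine constraints, Slater's condition alone gives an exponentially small feasibility gap together with an $\cO(k^{-1/2})$ objective residual (Corollary~\ref{cor:aff}).
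\item[$\triangleright$] Nearly the same rates hold without any knowledge of the dual (Theorem~\ref{thm:adapt}).
\item[$\triangleright$] For every prescribed bound on $w$, the integral is also a lower bound for all randomized methods (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Motivation: Accurate Constraints in Stochastic Semidefinite Programs}
In a semidefinite program (SDP), $\X$ is a set of positive semidefinite matrices with bounded or fixed trace, and an \lmo\ call is an extreme eigenvector computation. The objective is known only through samples, so its residual has a statistical floor. The constraints are known exactly and have no such floor. Still, a $k^{-1/2}$ guarantee asks for a hundred times more eigenvectors for each further digit of feasibility. With our method, each further digit adds only a fixed number.

\paragraph{Example: Clustering.} The running example of~\cite{LYFC} is the relaxation of clustering $n$ points into $m$ groups, $1<m<n$. Here $\X=\{X\succeq0:\operatorname{tr}X=m\}$, and the constraints are $X\mathbf 1=\mathbf 1$ and $X\ge0$ entrywise. For $a=(m-1)/(n-1)$, the matrix $aI+(1-a)\mathbf 1\mathbf 1^\top/n$ is feasible, positive definite and entrywise positive. Hence Slater's condition holds and Corollary~\ref{cor:aff} applies.

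Quadratic dual growth is also common. It is known for linear SDPs with independent constraints and a unique, strictly complementary primal-dual solution~\cite{Ding}. None of our proofs uses this fact.

\subsection{Notation and Preliminaries}
Norms are Euclidean, and $\log_+=\max\{0,\log\}$. We assume that \eqref{P} has a finite value $F^\star$, attained at $x^\star$. We are given a point of $\X$ and positive bounds $D\ge\diam\X$ and $R\ge\diam A\X$. One can always take $R\ge\norm{A}D$.

\textbf{Pairs.} A \emph{pair} is a point $p=(x,z)\in\X\times\operatorname{dom}g$. Its residuals and its Lagrangian are
\[
u(p)=Ax-z,\qquad \Phi(p)=f(x)+g(z)-F^\star,\qquad \Lag_y(p)=\Phi(p)+\ip{y}{u(p)} .
\]
For $\Lambda>0$ we measure its error by
\[
\Err_\Lambda(p)=|\Phi(p)|+\Lambda\norm{u(p)} .
\]
If $g$ is $\Lambda$-Lipschitz, then $F(x)-F^\star\le\Err_\Lambda(p)$. If $g$ is the indicator of $\K$, then $|f(x)-F^\star|+\Lambda\dist(Ax,\K)\le\Err_\Lambda(p)$.

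\textbf{Dual width.} The dual suboptimality is $G(y)=-\inf_p\Lag_y(p)$. It is closed and convex, and it is nonnegative because $\Lag_y(x^\star,Ax^\star)=0$. It depends only on the projection of $y$ onto $V=\operatorname{span}(A\X-\operatorname{dom}g)$. The \emph{dual width} is
\[
w(\eta)=\diam\{y\in V:\ G(y)\le\eta\},\qquad \eta>0 .
\]

\textbf{Profiles.} A \emph{profile} is a nondecreasing function $W:(0,\infty)\to[0,\infty]$ such that $W(\eta)/\eta$ is nonincreasing. The choice $W\equiv\infty$ is allowed. If $G(y^\star)=0$ for some $y^\star\in V$, then $w$ is a profile: contracting a level set towards $y^\star$ gives $w(t\eta)\ge t\,w(\eta)$ for $0<t\le1$. Given $\epsilon$, $\Lambda$ and $W$, we write
\begin{equation}\label{eq:I}
\I=R^2\int_\epsilon^\infty\frac{\min\{\Lambda,W(\eta)\}^2}{\eta^3}\,d\eta,
\qquad
\ell=\log\Big(2+\frac{\Lambda R}{\epsilon}\Big).
\end{equation}

\section{Stochastic Two-Pass CGM}
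The method of~\cite{LYFC} replaces $g$ by a smooth approximation with parameter $\beta$ and lets $\beta$ decrease. A small feasibility gap then requires an accurate solution of a problem with small $\beta$, which is expensive. Our method solves the strongly penalized problems only coarsely.

It works on levels $j=0,\dots,J$. A \emph{schedule} consists of $\eta_0>0$ and positive numbers $\lambda_0,\dots,\lambda_J$ with $\frac32\le\lambda_j/\lambda_{j-1}\le2$. It defines
\begin{equation}\label{eq:par}
\eta_j=2^j\eta_0,\qquad r_j=\frac{\eta_j}{\lambda_j},\qquad \beta_j=\frac{r_j}{60000\,\lambda_j},\qquad \theta_j=2^{-j/2}\eta_0 .
\end{equation}
The numbers $\eta_j$, $\lambda_j$ and $r_j$ are the scales of the objective, the multiplier and the residual at level $j$. The routine $\Solve_j(b)$ returns a pair that approximately minimizes
\begin{equation}\label{eq:sub}
\Phi(p)+\frac1{2\beta_j}\norm{u(p)+b}^2 .
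\end{equation}
Its error is at most $\eta_j$ plus a random term of mean at most $\theta_j$. It is a form of conditional gradient sliding~\cite{LZ}, given in Appendix~\ref{app:solve}. Below, $\operatorname{clip}(v,t)$ is the projection of $v$ onto the ball of radius $t$ around $0$.

\begin{algorithm}[h]
\caption{Two-pass CGM}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a schedule $(\eta_0;\lambda_0,\dots,\lambda_J)$. Set $y_J=0$.
\FOR{$j=J,J-1,\dots,1$ \ (dual pass)}
\STATE $p=\Solve_j(\beta_jy_j)$
\STATE $y_{j-1}=y_j+\operatorname{clip}\big(u(p)/\beta_j,\ 1200\lambda_j\big)$
\ENDFOR
\STATE $P_0=\Solve_0(\beta_0y_0)$
\FOR{$j=1,\dots,J$ \ (primal pass)}
\STATE $u=u(P_{j-1})$, \quad $h_j=\frac{r_j}{2}\,u/\norm{u}$ \ (with $h_j=0$ if $u=0$), \quad $\tau_j=\norm{u}/(\norm{u}+r_j/2)$
\STATE $p_j=\Solve_j(\beta_jy_0+h_j)$
\STATE $P_j=(1-\tau_j)P_{j-1}+\tau_jp_j$
\ENDFOR
\STATE \textbf{Output:} $P_J$
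\end{algorithmic}
\end{algorithm}

The dual pass is an augmented Lagrangian method that locates a dual solution at finer and finer scales. The primal pass visits the levels in the opposite order. At level $j$ it looks for a pair with residual close to $-h_j$, and mixes in just enough of it to cancel the current residual. The higher levels are solved crudely, but their weights $\tau_j$ shrink faster than their errors $\eta_j$ grow.

We keep the two assumptions of~\cite{LYFC}.

\textbf{Assumption (Bounded variance).} At any $x\in\X$, a fresh sample gives an unbiased estimate of $\nabla f(x)$ with mean squared error at most $\sigma^2$.

\textbf{Assumption (Strong duality).} There is $y^\star\in V$ with $G(y^\star)=0$. This is automatic for Lipschitz $g$.

\begin{theorem}[Main result]\label{thm:main}
Let $\epsilon,\Lambda>0$ with $\Lambda\ge\norm{y^\star}$, and let $W\ge w$ be a profile. There is a schedule, computed from $\epsilon,\Lambda,W$ and $R$, for which Algorithm~\ref{alg} returns a pair $P$ with $\E\Err_\Lambda(P)\le\epsilon$ after
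\[
\cO\Big(\frac{LD^2}{\epsilon}+\I+\ell\Big)\ \text{\lmo\ calls}\qquad\text{and}\qquad
\cO\Big(\frac{\sigma^2D^2}{\epsilon^2}+\sqrt{\frac{LD^2}{\epsilon}}+\ell\Big)\ \text{samples}.
\]
The hidden constants are absolute.
\end{theorem}

\textit{Proof sketch.} The full proof is in Appendix~\ref{app:rate}.\\
(i) Level $j$ costs $\cO(1+LD^2/\eta_j+R^2/r_j^2)$ \lmo\ calls (Lemma~\ref{lem:solve}).\\
(ii) If $w(\eta_j)\le\lambda_j$, level $j$ can hit any target residual in $V$ of norm at most $r_j$ to within $r_j/100$ (Lemma~\ref{lem:level}).\\
(iii) This contracts the multiplier error in the first pass and the residual in the second. If some levels fail, the loss is of order $\eta_m$, where $m$ is the highest of them (Theorem~\ref{thm:sched}).\\
(iv) With $\lambda_j\approx W(\eta_j)$, the sum of the costs $R^2/r_j^2$ is a Riemann sum for $\I$. \hfill$\square$

\begin{corollary}[Lipschitz-continuous regularizer]\label{cor:lip}
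Let $g$ be $L_g$-Lipschitz and take $\Lambda=L_g$. Then Theorem~\ref{thm:main} gives $\E F(x)-F^\star\le\epsilon$, and $\I\le L_g^2R^2/(2\epsilon^2)$. If the dual solution is unique, then $W=w$ gives $\I=o(\epsilon^{-2})$. If $w(\eta)\le W(\eta)=H\eta^\nu$, then
\[
\I\le\frac{R^2H^2}{(2-2\nu)\,\epsilon^{2-2\nu}}\quad(0\le\nu<1),\qquad\quad
\I\le R^2H^2\Big(\frac12+\log_+\frac{L_g}{H\epsilon}\Big)\quad(\nu=1).
\]
\end{corollary}

Quadratic growth of the dual is the case $\nu=\frac12$. The \lmo\ count is then $\cO(1/\epsilon)$, and $L_g$ enters only through a logarithm.

Now let $g$ be the indicator of $\K$. Slater's condition, in the form used in~\cite{LYFC}, asks that $\operatorname{relint}(\X\times\K)$ contain a point with $Ax=z$. It implies strong duality, and it is equivalent to $0\in\operatorname{relint}(A\X-\K)$. So there is $\rho\in(0,R]$ with
\begin{equation}\label{eq:slater}
\{u\in V:\norm{u}\le\rho\}\subset A\X-\K .
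\end{equation}
The set $\K$ may be a single point. Let $\Delta>0$ be an upper bound on $\max_\X f-F^\star$.

\begin{corollary}[Affine constraints]\label{cor:aff}
Under \eqref{eq:slater}, for every $k\ge1$ there is a schedule that uses $\cO(k)$ samples and $\cO(k)$ \lmo\ calls, with absolute constants, and returns $x\in\X$ such that
\[
\E|f(x)-F^\star|\le\frac{LD^2}{k}+\frac{\sigma D}{\sqrt k}+\frac{2R\Delta}{\rho\sqrt k},
\qquad
\E\dist(Ax,\K)\le\frac{R}{\sqrt k}\exp\Big(-\frac{\rho^2k}{R^2}\Big).
\]
If also $w(\eta)=\cO(\eta^\nu)$ as $\eta\to0$, with $0<\nu<1$, then for all large $k$ the term $2R\Delta/(\rho\sqrt k)$ can be replaced by $\cO(k^{-1/(2-2\nu)})$.
\end{corollary}

These schedules use information about the dual. The next one does not.

\begin{theorem}[Unknown dual]\label{thm:adapt}
Let $L>0$, and let $g$ be Lipschitz or an indicator satisfying Slater's condition. Suppose $w(\eta)=\cO(\eta^\nu)$ as $\eta\to0$ for some $\nu\in[0,1)$, which always holds for $\nu=0$. One schedule, depending only on $k,L,\sigma,D,R$, uses $\cO(k)$ samples and \lmo\ calls and has expected objective residual
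\[
\cO\Big(\frac{\sigma}{\sqrt k}+\frac1k\Big)\quad\text{if $\sigma>0$ or $\nu\ge\tfrac12$},\qquad\quad
\cO\Big(\Big(\frac{\log^2k}{k}\Big)^{\frac1{2-2\nu}}\Big)\quad\text{otherwise}.
\]
Its output satisfies $\E\norm{u(P)}\le2^{-k/(2\log k)}$ for all large $k$. The constants in the displayed rates depend on the instance.
\end{theorem}

\textbf{Remark (Comparison to baseline).} With $W\equiv\infty$, Theorem~\ref{thm:main} already replaces the rates $k^{-1/3}$ and $k^{-5/12}$ of~\cite{LYFC} by $k^{-1/2}$. That order is not new; see Section~\ref{sec:related}. The new part is the dependence on $w$, which gives the exponential feasibility rate and the \lmo\ counts below $\epsilon^{-2}$.

\textbf{Remark (Cost of a step).} Each \lmo\ call comes with $\cO(1)$ proximal steps, products with $A$ and $A^\top$, and vector operations. The method stores $\cO(1)$ vectors, uses no function values, and samples gradients only in $\X$. Unlike the method of~\cite{LYFC}, it has nested loops, averages samples in batches, and takes bounds on $L,\sigma,D,R$ as inputs.

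\section{Related Works}\label{sec:related}
For smooth problems, CGM needs order $LD^2/\epsilon$ calls to the \lmo~\cite{Jaggi,Lan}. Conditional gradient sliding, due to Lan and Zhou~\cite{LZ}, attains this count together with the optimal number of samples.

For deterministic composite problems, Yurtsever et al.~\cite{YFLC} and Lan et al.~\cite{LRZ} obtain the rate $k^{-1/2}$. Cheng et al.~\cite{Cheng} remove the dependence on the size of the multiplier, with $\cO(\epsilon^{-2}\log\epsilon^{-1})$ iterations. Gidel et al.~\cite{Gidel} and Liu et al.~\cite{Liu} combine CGM with the augmented Lagrangian, and~\cite{Gidel} proves a linear rate for strongly convex objectives over polytopes. Zhao~\cite{Zhao} determines the \lmo\ complexity of H\"older smooth objectives. Our results assume no smoothness of $g$.

In the stochastic setting, Akhtar and Rajawat~\cite{AR} improve both rates of~\cite{LYFC} to $k^{-1/2}$ when the sampled functions are smooth. Dresdner et al.~\cite{Dresdner} reach this rate for separable finite sums. Thekumparampil et al.~\cite{TJNO} and Asgari and Neely~\cite{AN} reach it for non-smooth objectives that can be queried outside $\X$, the latter with functional constraints. Giang-Tran and Shafiee~\cite{GS} treat saddle-point problems. Table~\ref{tab} compares the rates under affine constraints.

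The closest uses of dual geometry that we know are the following. Supittayapornpong et al.~\cite{SHN} analyze a dual subgradient method with primal averaging. They obtain convergence times $\cO(\epsilon^{-1})$ for locally polyhedral duals and $\cO(\epsilon^{-3/2})$ for locally quadratic ones. In these two cases our integral is $\cO(\log\epsilon^{-1})$ and $\cO(\epsilon^{-1})$. Wei et al.~\cite{WYLN} exploit a dual error bound, but solve proximal problems over the domain. Beck and Teboulle~\cite{BT} prove that CGM solves a linear system over $\X$ at a linear rate under Slater's condition. Corollary~\ref{cor:aff} keeps such a rate while also minimizing a stochastic objective.

Several ingredients are borrowed. The dual pass is Rockafellar's proximal form of the multiplier method~\cite{Rock}. Shrinking balls, and an analysis that stops at the first failed stage, appear in the restart schemes of Juditsky and Nesterov~\cite{JN}. The primal pass is a kind of iterative refinement; see~\cite{GSW} for linear programs. The lower bound is a sparsity argument as in~\cite{Jaggi,Lan}, with the Gaussian counting familiar from rate-distortion theory. Aggarwal~\cite{Agg} also uses feasibility to confine a randomized method to the hull of the oracle answers.

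\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Method & Objective & Feasibility & Needs, besides a dual solution\\
\midrule
\cite{YFLC} & $k^{-1/2}$ & $k^{-1/2}$ & exact gradients\\
\cite{LYFC} & $k^{-1/3}$ & $k^{-5/12}$ & nothing\\
\cite{AR} & $k^{-1/2}$ & $k^{-1/2}$ & smooth samples\\
\cite{AN} & $k^{-1/2}$ & $k^{-1/2}$ & queries outside $\X$\\
\midrule
Theorem~\ref{thm:main} & $k^{-1/2}$ & $k^{-1/2}$ & nothing\\
Corollary~\ref{cor:aff} & $k^{-1/2}$ & $e^{-\Omega(k)}$ & Slater\\
Corollary~\ref{cor:aff} & $\sigma k^{-1/2}+k^{-1}$ & $e^{-\Omega(k)}$ & Slater, quadratic dual growth\\
\bottomrule
\end{tabular}
\caption{Rates after $k$ gradient samples and $k$ \lmo\ calls, with the assumptions each makes on the problem.}\label{tab}
\end{table}

\section{Lower Bound}
In Theorem~\ref{thm:main}, the terms with $L$ and $\sigma$ are the classical lower bounds for $g=0$~\cite{NY,Jaggi,Lan}. We show that the integral is necessary too. A \emph{$k$-call method} is any randomized procedure that knows $f$, $g$, $A$ and one point of $\X$, makes at most $k$ \lmo\ calls, and returns $(x,z)$ with $x\in\X$ and $z\in\operatorname{dom}g$ almost surely.

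\begin{theorem}\label{thm:lower}
Fix $\epsilon,\Lambda,R>0$ and a profile $W$. Consider the instances, in all dimensions, with linear $f$, $\diam A\X\le R$, $y^\star=0$, $w\le W$ and $\Lambda$-Lipschitz $g$. If a $k$-call method has $\E\Err_\Lambda\le\epsilon$ on all of them, then
\[
\I\le C\,(k+\ell)
\]
for an absolute constant $C$. The same holds with $g$ the indicator of $\{0\}$, provided $W(\eta)\ge16\eta/R$ for all $\eta$.
\end{theorem}

Some condition of the last kind is needed. For equality constraints $G$ is $R$-Lipschitz, so $w(\eta)\ge2\eta/R$ unless $V=\{0\}$.

\textit{Proof sketch.} The set $A\X$ is the hull of several Gaussian polytopes, one per level. Higher levels contain larger balls but have more expensive vertices. An accurate solution can give them only small weights, so the cheap levels must do the early part of the residual reduction. A vertex from a polytope of inradius $r$ accounts for only $\cO(r^2/R^2)$ halvings of the residual. Appendix~\ref{app:lower} has the full proof. \hfill$\square$

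\section{Conclusions}
For each bound on the dual width, we determined the dimension-free \lmo\ complexity of~\eqref{P} up to constant factors and an additive logarithm. Under Slater's condition, the constraints can be met to exponential accuracy while the objective converges at the statistical rate. The results are theoretical: the absolute constants are large, we have not optimized them, and we report no experiments. It remains open whether a single-loop method has the same guarantees, and whether the logarithmic losses in Theorem~\ref{thm:adapt} can be avoided.

\appendix

\section{Smoothing and the Inner Routine}\label{app:solve}
Fix a level and drop its index from $\beta,\eta,\theta$. The Moreau envelope
\[
g_\beta(v)=\min_z\Big\{g(z)+\frac1{2\beta}\norm{v-z}^2\Big\}
\]
is convex, and its gradient $(v-\prox_{\beta g}(v))/\beta$ is $1/\beta$-Lipschitz. Minimizing \eqref{eq:sub} over $z$ leaves $f(x)+\psi(x)-F^\star$, where $\psi(x)=g_\beta(Ax+b)$.

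We use the following result of Jaggi~\cite[Theorem~2]{Jaggi}. Let $\Theta$ be convex and differentiable on $\X$ with curvature at most $C_\Theta$, meaning that
\[
\Theta(s+t(s'-s))\le\Theta(s)+t\ip{\nabla\Theta(s)}{s'-s}+\tfrac12t^2C_\Theta\qquad(s,s'\in\X,\ 0\le t\le1).
\]
Then for $K\ge2$, one of the first $K$ iterates $s$ of the classical CGM has gap $\max_{x\in\X}\ip{\nabla\Theta(s)}{s-x}\le27C_\Theta/(4(K+2))$. The gap is computed by the \lmo\ call at $s$. So a point with gap at most $\zeta$ is found with at most $3+7C_\Theta/\zeta$ calls.

\textbf{The routine $\Solve(b)$.} Put $S_t=t(t+1)/2$ and
\[
N=\max\Big\{1,\Big\lceil4\sqrt{LD^2/\eta}\Big\rceil\Big\},\qquad
\gamma=\frac{N^2\eta}{4D^2},\qquad
B=\max\Big\{1,\Big\lceil\frac{5\sigma^2D^2}{N\eta\theta}\Big\rceil\Big\}.
\]
Note that $\gamma\ge4L$. Start from any $x_0=s_0\in\X$. For $t=1,\dots,N$:\\
$\triangleright$ Let $c_t$ be the mean of $B$ fresh stochastic gradients at $q_t=(S_{t-1}x_{t-1}+ts_{t-1})/S_t$.\\
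$\triangleright$ Run CGM until it finds $s_t\in\X$ with gap at most $N\eta/8$ for
\[
\Theta_t(s)=t\ip{c_t}{s}+S_t\,\psi\Big(\frac{S_{t-1}x_{t-1}+ts}{S_t}\Big)+\frac\gamma2\norm{s-s_{t-1}}^2 .
\]
$\triangleright$ Set $x_t=(S_{t-1}x_{t-1}+ts_t)/S_t$.\\
Return $p=(x_N,\prox_{\beta g}(Ax_N+b))$.

\begin{lemma}\label{lem:solve}
The returned pair minimizes \eqref{eq:sub} up to an error $\eta+Z$, where $Z\ge0$ and $\E Z\le\theta$ conditionally on the history before the call. The routine uses at most $N+5\sigma^2D^2/(\eta\theta)$ samples and $\cO\big(1+LD^2/\eta+R^2/(\beta\eta)\big)$ \lmo\ calls.
\end{lemma}
\begin{proof}
Since $t^2/S_t\le2$, the curvature of $\Theta_t$ is at most $\gamma D^2+2R^2/\beta$. The number of \lmo\ calls is therefore at most $3N+14N^2+112R^2/(\beta\eta)$. The number of samples is $NB$.

Condition on the history, and let $\bar x$ be the minimizer of $f+\psi$ over $\X$ of least norm. We have $x_t-q_t=t(s_t-s_{t-1})/S_t$. Smoothness and convexity of $f$ at $q_t$, and convexity of $\psi$ at $x_t$, give
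\begin{align*}
S_tf(x_t)&\le S_{t-1}f(x_{t-1})+tf(\bar x)+t\ip{\nabla f(q_t)}{s_t-\bar x}+L\norm{s_t-s_{t-1}}^2,\\
S_t\psi(x_t)&\le S_{t-1}\psi(x_{t-1})+t\psi(\bar x)+t\ip{\nabla\psi(x_t)}{s_t-\bar x}.
\end{align*}
The stopping rule, tested at $\bar x$, gives
\[
t\ip{c_t+\nabla\psi(x_t)}{s_t-\bar x}\le\frac{N\eta}8+\frac\gamma2\big(\norm{s_{t-1}-\bar x}^2-\norm{s_t-\bar x}^2-\norm{s_t-s_{t-1}}^2\big).
\]
With $e_t=\nabla f(q_t)-c_t$, Young's inequality gives
\[
t\ip{e_t}{s_t-\bar x}\le t\ip{e_t}{s_{t-1}-\bar x}+\frac{t^2\norm{e_t}^2}\gamma+\frac\gamma4\norm{s_t-s_{t-1}}^2 .
\]
Add these four inequalities. The coefficient of $\norm{s_t-s_{t-1}}^2$ is $L-\gamma/4\le0$. Now sum over $t$ and use $N^2\eta/8+\gamma D^2/2=N^2\eta/4\le S_N\eta/2$. We obtain
\[
(f+\psi)(x_N)-(f+\psi)(\bar x)\le\frac\eta2+M+Q,\qquad
M=\sum_{t=1}^N\frac{t\ip{e_t}{s_{t-1}-\bar x}}{S_N},\quad
Q=\sum_{t=1}^N\frac{t^2\norm{e_t}^2}{\gamma S_N}.
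\]
Since $M\le\eta/2+M^2/(2\eta)$, we may take $Z=M^2/(2\eta)+Q$. The terms of $M$ are martingale differences, $\E\norm{e_t}^2\le\sigma^2/B$, and $\sum_tt^2\le NS_N$. Hence $\E M^2\le2\sigma^2D^2/(NB)$ and $\E Q\le4\sigma^2D^2/(NB\eta)$. It follows that $\E Z\le5\sigma^2D^2/(NB\eta)\le\theta$.
\end{proof}

\section{Convergence Rate}\label{app:rate}
We analyze one level first, then an arbitrary schedule, and then the schedules of Section~2.

\begin{lemma}\label{lem:level}
Let $p=\Solve_j(b)$, with $Z$ as in Lemma~\ref{lem:solve}.
\begin{itemize}
\item[(a)] For every $y\in\R^d$,
\[
\Lag_y(p)+\frac1{2\beta_j}\norm{u(p)+b-\beta_jy}^2\le\frac1{2\beta_j}\norm{b-\beta_jy}^2+\eta_j+Z .
\]
\item[(b)] If $b\in V$, $\norm{b-\beta_jy^\star}\le r_j$, $w(\eta_j)\le\lambda_j$ and $Z\le\eta_j$, then $\norm{u(p)+b-\beta_jy^\star}\le r_j/100$.
\end{itemize}
\end{lemma}
\begin{proof}
Drop the index $j$. As a function of the pair, the left side of (a) differs from \eqref{eq:sub} by a constant. So $p$ minimizes it up to $\eta+Z$. Comparing with the pair $(x^\star,Ax^\star)$ proves (a).

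For (b), let $c=b-\beta y^\star\in V$ and $\Psi(\cdot)=\Lag_{y^\star}(\cdot)+\norm{u(\cdot)+c}^2/(2\beta)$. We claim that $\min\Psi\le\eta$. A minimizer $\bar p$ exists by Appendix~\ref{app:solve}. Put $y=(u(\bar p)+c)/\beta\in V$. By first-order optimality, $\bar p$ remains a minimizer when the quadratic term is replaced by its linearization at $\bar p$. That is, $\bar p$ minimizes $\Lag_{y^\star+y}$. So $\Gamma:=G(y^\star+y)=-\Lag_{y^\star+y}(\bar p)$ is finite, and
\[
\Psi(\bar p)=-\Gamma-\ip{y}{\beta y-c}+\frac\beta2\norm{y}^2\le\ip{y}{c}-\Gamma .
\]
Let $t=\eta/\max\{\eta,\Gamma\}$. Convexity and $G(y^\star)=0$ give $G(y^\star+ty)\le t\Gamma\le\eta$. Therefore $t\norm{y}\le w(\eta)\le\lambda$, and $\ip yc\le\lambda r/t=\max\{\eta,\Gamma\}$. Since $\Gamma\ge0$, the claim follows.

Thus $\Psi(p)\le2\eta+Z\le3\eta$. Since $\Lag_{y^\star}\ge0$, we get $\norm{u(p)+c}^2\le6\beta\eta=r^2/10^4$.
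\end{proof}

\begin{theorem}[Arbitrary schedule]\label{thm:sched}
Take a schedule with $\lambda_J\ge\norm{y^\star}$. Let $j^\star$ be the largest $j\in\{1,\dots,J\}$ with $w(\eta_j)>\lambda_j$, or $0$ if there is none. Then
\[
\E\Err_{\lambda_J}(P_J)\le C_0\,\eta_{j^\star}
\]
for an absolute constant $C_0\ge1$. For every schedule, the numbers of \lmo\ calls and of samples are, respectively,
\[
\cO\Big(J+1+\frac{LD^2}{\eta_0}+\sum_{j=0}^J\frac{R^2}{r_j^2}\Big)
\qquad\text{and}\qquad
\cO\Big(J+1+\sqrt{\frac{LD^2}{\eta_0}}+\frac{\sigma^2D^2}{\eta_0^2}\Big).
\]
\end{theorem}
\begin{proof}
Each level is called at most twice. The counts follow from Lemma~\ref{lem:solve}, because $\beta_j\eta_j=r_j^2/60000$ and $\eta_j\theta_j=2^{j/2}\eta_0^2$.

Let $\bar Z$ be the sum of the variables $Z$ over all calls. Then $\E\bar Z\le2\sum_j\theta_j\le7\eta_0$. Let $m$ be the largest $j\in\{1,\dots,J\}$ such that $w(\eta_j)>\lambda_j$ or $\bar Z>\eta_j$, and let $m=0$ if there is none. Then
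\begin{equation}\label{eq:m}
\eta_m\le\eta_{j^\star}+\bar Z .
\end{equation}
The three steps below hold on every sample path, so it does not matter that $m$ depends on the whole run. All vectors $y_j$ and $h_j$ lie in $V$. At a level $j>m$, Lemma~\ref{lem:level}(b) therefore applies as soon as $\norm{b-\beta_jy^\star}\le r_j$.

\emph{Step 1: the multiplier.} We show by downward induction that $\norm{y_j-y^\star}\le1200\lambda_j$ for $m\le j\le J$. This holds for $j=J$. Suppose it holds for some $j>m$. Then $\beta_j\norm{y_j-y^\star}\le r_j/50$, so Lemma~\ref{lem:level}(b) gives
\[
\norm{y_j+u(p)/\beta_j-y^\star}\le\frac{r_j}{100\beta_j}=600\lambda_j\le1200\lambda_{j-1}.
\]
The point $y_{j-1}$ is the projection of $y_j+u(p)/\beta_j$ onto a ball that contains $y^\star$. It obeys the same bound, which completes the induction.

The remaining clipped steps have total length at most $1200\sum_{j\le m}\lambda_j\le3600\lambda_m$. Hence
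\begin{equation}\label{eq:y0}
\norm{y_0-y^\star}\le4800\lambda_m,\qquad\text{and so}\qquad\beta_j\norm{y_0-y^\star}\le0.08\,r_j\quad\text{for } j\ge m .
\end{equation}

\emph{Step 2: the residual.} Set $p_0=P_0$, $h_0=0$ and $\tau_0=1$. For $j\ge1$ we have $(1-\tau_j)u(P_{j-1})=\tau_jh_j$. Therefore
\begin{equation}\label{eq:res}
u(P_j)=\tau_j\big(u(p_j)+h_j\big)\quad(j\ge0),\qquad\quad \tau_jr_j\le2\norm{u(P_{j-1})}\quad(j\ge1).
\end{equation}
In the call that produces $p_j$, we have $b-\beta_jy^\star=h_j+\beta_j(y_0-y^\star)$. For $j\ge m$ this vector has norm at most $0.58\,r_j$. For $j>m$, Lemma~\ref{lem:level}(b) and \eqref{eq:y0} then give $\norm{u(p_j)+h_j}\le0.09\,r_j$, so $\norm{u(P_j)}\le\tau_jr_j/8$. By \eqref{eq:res}, for $m<j<J$,
\[
\tau_{j+1}\eta_{j+1}=\lambda_{j+1}\tau_{j+1}r_{j+1}\le2\lambda_j\cdot\frac{\tau_jr_j}4=\frac{\tau_j\eta_j}2 .
\]
Using $\tau_j\le1$ for $j\le m+1$, we conclude that
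\begin{equation}\label{eq:sum}
\sum_{j=0}^J\tau_j\eta_j\le2\eta_m+4\eta_m=6\eta_m .
\end{equation}

If $m<J$, then $\lambda_J\norm{u(P_J)}\le\tau_J\eta_J/8\le\eta_m$. If $m=J$, apply Lemma~\ref{lem:level}(a) with $y=y^\star$ and use $\Lag_{y^\star}\ge0$:
\[
\norm{u(p_J)+h_J+\beta_J(y_0-y^\star)}^2\le(0.58\,r_J)^2+2\beta_J(\eta_J+\bar Z)\le r_J^2(1+\bar Z/\eta_J).
\]
With \eqref{eq:y0} and \eqref{eq:res}, this gives $\norm{u(P_J)}\le r_J(2+\bar Z/\eta_J)$. In both cases,
\begin{equation}\label{eq:feas}
\lambda_J\norm{u(P_J)}\le2\eta_m+\bar Z .
\end{equation}

\emph{Step 3: the objective.} Let $Z_j$ belong to the call that produces $p_j$. At every level, Lemma~\ref{lem:level}(a) with $y=y_0$ gives
\[
\Lag_{y_0}(p_j)\le\frac{r_j^2}{8\beta_j}+\eta_j+Z_j=7501\,\eta_j+Z_j .
\]
The output is a convex combination of the $p_j$ in which $p_j$ has weight at most $\tau_j$. By convexity and \eqref{eq:sum}, $\Lag_{y_0}(P_J)\le45006\,\eta_m+\bar Z$. Moreover, by \eqref{eq:y0} and $\norm{y^\star}\le\lambda_J$,
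\[
0\le\Lag_{y^\star}(P_J)\le\Lag_{y_0}(P_J)+4800\lambda_J\norm{u(P_J)},\qquad
|\Phi(P_J)|\le\Lag_{y^\star}(P_J)+\lambda_J\norm{u(P_J)} .
\]
Together with \eqref{eq:feas}, these bound $\Err_{\lambda_J}(P_J)$ by an absolute constant times $\eta_m+\bar Z$. Apply \eqref{eq:m} and take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Write $\widetilde W=\min\{\Lambda,W\}$ and $\eta_0=\epsilon/C_0$. Define
\[
\lambda_0=\min\big\{\Lambda,\max\{W(\eta_0),\eta_0/R\}\big\},\qquad
\lambda_j=\max\big\{W(\eta_j),\tfrac32\lambda_{j-1}\big\},
\]
and stop at the first $J\ge0$ with $\lambda_J\ge\Lambda$. Then $J+1=\cO(\ell)$.

For $1\le j\le J$ we have $W(\eta_j)\le2W(\eta_{j-1})\le2\lambda_{j-1}<2\Lambda$. So this is a schedule, and $W(\eta_j)\le2\widetilde W(\eta_j)$. Also $w(\eta_j)\le\lambda_j$ for these $j$, so $j^\star=0$. Theorem~\ref{thm:sched} gives $\E\Err_\Lambda(P_J)\le\epsilon$ and the sample count.

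It remains to bound $\sum_jR^2/r_j^2$. We have
\[
\frac1{r_0^2}\le\frac{\widetilde W(\eta_0)^2}{\eta_0^2}+\frac1{R^2},\qquad
\frac1{r_j^2}\le\frac{4\widetilde W(\eta_j)^2}{\eta_j^2}+\frac9{16\,r_{j-1}^2},\qquad
\frac{\widetilde W(\eta_j)^2}{\eta_j^2}\le\frac83\int_{\eta_j}^{2\eta_j}\frac{\widetilde W(\eta)^2}{\eta^3}\,d\eta .
\]
Summing gives $\sum_jR^2/r_j^2=\cO\big(1+R^2\int_{\eta_0}^\infty\widetilde W(\eta)^2\eta^{-3}d\eta\big)$. Substitute $\eta=t/C_0$ and use $\widetilde W(t/C_0)\le\widetilde W(t)$. The last term is then at most $C_0^2\,\I$. \hfill$\square$

\subsection{Proofs of the Corollaries}
Splitting the integral at $\eta=\Lambda/a$ shows that, for $a>0$,
\begin{equation}\label{eq:int}
\int_\epsilon^\infty\frac{\min\{\Lambda,a\eta\}^2}{\eta^3}\,d\eta\le a^2\Big(\frac12+\log_+\frac{\Lambda}{a\epsilon}\Big).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
We have $G(y)=\infty$ when $\norm y>L_g$, so $\norm{y^\star}\le L_g$ and $w\le2L_g$. The explicit bounds follow by integration and from \eqref{eq:int}. If $y^\star$ is unique, the level sets of $G$ are nested compact sets with intersection $\{y^\star\}$. Hence $w(\eta)\to0$ as $\eta\to0$. By dominated convergence, $\epsilon^2\I=R^2\int_1^\infty\min\{L_g,w(\epsilon t)\}^2t^{-3}dt\to0$.
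\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:aff}]
For nonzero $y\in V$, \eqref{eq:slater} provides a pair with $u(p)=-\rho y/\norm y$. So $G(y)\ge\rho\norm y-\Delta$. It follows that $\norm{y^\star}\le\Delta/\rho$ and that
\begin{equation}\label{eq:W}
w(\eta)\le W(\eta):=H\eta^\nu+2\eta/\rho
\end{equation}
with $\nu=0$ and $H=2\Delta/\rho$. If $w(\eta)=\cO(\eta^\nu)$ near $0$, then \eqref{eq:W} also holds for that $\nu$ and some finite $H$.

Put $\kappa=k\rho^2/R^2$ and
\[
\epsilon=\frac{LD^2}k+\frac{\sigma D}{\sqrt k}+\Big(\frac{R^2H^2}{(1-\nu)k}\Big)^{\frac1{2-2\nu}},\qquad
\Lambda=\frac{\epsilon\sqrt k\,e^\kappa}R .
\]
Then $\Lambda\ge\Delta/\rho$, for every $k$ in the first case and for all large $k$ in the second. Theorem~\ref{thm:main} gives $\E|f(x)-F^\star|\le\epsilon$ and $\E\dist(Ax,\K)\le\epsilon/\Lambda$, which are the stated bounds.

For the cost,
\[
\I\le\frac{R^2H^2}{(1-\nu)\epsilon^{2-2\nu}}+2R^2\int_\epsilon^\infty\frac{\min\{\Lambda,2\eta/\rho\}^2}{\eta^3}\,d\eta .
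\]
The first term is at most $k$. If $\kappa\le1$, the second is at most $R^2\Lambda^2/\epsilon^2\le e^2k$. If $\kappa>1$, then by \eqref{eq:int} it is at most $\frac{8k}\kappa\big(\frac12+\log(\sqrt\kappa\,e^\kappa)\big)\le16k$. Finally, $\ell=\cO(k)$ because $\rho\le R$, and the terms with $L$ and $\sigma$ are at most $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt}}
For $k\ge2$ take
\[
J=\Big\lceil\frac k{\log k}\Big\rceil,\qquad
\eta_0=\frac{LD^2}k+\frac{\sigma D}{\sqrt k},\qquad
r_j=\frac{R\min\{j+3,\sqrt J\}}{\sqrt k},\qquad
\lambda_j=\frac{\eta_j}{r_j}.
\]
Since $1\le r_j/r_{j-1}\le\frac43$, this is a schedule. Also $\sum_jR^2/r_j^2\le k\sum_j(j+3)^{-2}+k(J+1)/J=\cO(k)$. So both counts in Theorem~\ref{thm:sched} are $\cO(k)$.

The bound \eqref{eq:W} holds for some $H$ and $\rho$. In the Lipschitz case this is because $w$ is bounded. For large $k$, every $r_j$ is at most $\rho/4$, and $\lambda_J$ exceeds $\norm{y^\star}$ (and $L_g$ in the Lipschitz case). Then $w(\eta_j)>\lambda_j$ forces $H\eta_j^\nu>\lambda_j/2$, and hence
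\[
(2^j\eta_0)^{1-\nu}<\frac{2HR\,(j+3)}{\sqrt k}.
\]
As $\eta_0\ge LD^2/k$, this implies $j^\star=\cO(\log k)$ and $\eta_{j^\star}\le\eta_0+\cO\big((\log k/\sqrt k)^{1/(1-\nu)}\big)$. If $\sigma>0$ or $\nu\ge\frac12$, then $\eta_0^{1-\nu}\sqrt k$ is bounded away from zero. In that case $j^\star=\cO(1)$ and $\eta_{j^\star}=\cO(\eta_0)$. Theorem~\ref{thm:sched} gives the objective bounds. It also gives $\E\norm{u(P_J)}\le C_0\,2^{j^\star-J}r_J$, which is at most $2^{-k/(2\log k)}$ for large $k$. \hfill$\square$

\section{Proof of the Lower Bound}\label{app:lower}
We first build the polytopes. Let $\mathbb B$ be the unit ball of $\R^d$. The vectors $v_i$ below are divided into classes $0,\dots,J$. We write $r(i)=r_j$ if $i$ is in class $j$. For an index set $S$, let $\mu(S)=\sum_{i\in S}r(i)^2$, and let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{v_i:i\in S\}$.

\begin{lemma}\label{lem:gauss}
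Fix $K\ge1$ and $r_0,\dots,r_J\in(0,\frac14]$. For large $d$ there are finite classes of vectors in $\R^d$ with the following properties.
\begin{itemize}
\item[(i)] All $v_i$ lie in $2\mathbb B$, and the convex hull of class $j$ contains $r_j\mathbb B$.
\item[(ii)] If $|S|\le K$ and $\alpha\in\R^S$, then $\norm{\sum_{i\in S}\alpha_iv_i}\ge\frac14e^{-4\mu(S)}\norm\alpha$.
\item[(iii)] If $S,S'$ are disjoint and $|S|,|S'|\le K$, then $\sum_{i\in S'}\norm{\Pi_Sv_i}^2\le32(\mu(S)+\mu(S'))$.
\end{itemize}
\end{lemma}
\begin{proof}
Let class $j$ consist of $\lfloor e^{4r_j^2d}\rfloor$ vectors, all independent with law $\mathcal N(0,I/d)$. We show that the probability of any failure tends to $0$ as $d\to\infty$.

(i) There are at most $(J+1)e^{d/4}$ vectors, and $\Pr(\norm{v_i}>2)\le(4e^{-3})^{d/2}\le e^{-d/2}$. For a fixed unit vector $a$ and large $d$, we have $\Pr(\ip a{v_i}\ge2r_j)\ge e^{-3r_j^2d}$. So the probability that no vector of class $j$ achieves this is at most $\exp(-\frac12e^{r_j^2d})$. Take a union bound over an $r_j/2$-net of the sphere with at most $(5/r_j)^d$ points. Outside the failure events, the support function of class $j$ is at least $2r_j-2\cdot r_j/2=r_j$ in every unit direction.

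For the other two parts, the \emph{type} of a set records how many of its elements lie in each class. The number of types of size at most $K$ does not depend on $d$. At most $e^{4\mu(S)d}$ sets have the same type as $S$.

(ii) Let $t=\frac12e^{-4\mu(S)}$. For a fixed unit $\alpha$, the sum has law $\mathcal N(0,I/d)$. By the Chernoff bound, its norm is below $t$ with probability at most $(t\sqrt e)^d$. The union over the sets of one type has probability at most $(\sqrt e/2)^d$. Take a further union over the types and over a $t/(4\sqrt K)$-net of the unit sphere of $\R^S$, whose size does not depend on $d$. By (i), the map $\alpha\mapsto\sum\alpha_iv_i$ has norm at most $2\sqrt K$. So the sum has norm at least $t/2$ for every unit $\alpha$.

(iii) We may assume $S'\ne\emptyset$. Let $\mu=\mu(S)+\mu(S')>0$. Given the vectors in $S$, the variable $d\sum_{i\in S'}\norm{\Pi_Sv_i}^2$ is chi-squared with at most $K^2$ degrees of freedom. It exceeds $32\mu d$ with probability at most $2^{K^2/2}e^{-8\mu d}$. There are at most $e^{4\mu d}$ choices of $(S,S')$ with given types.
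\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Rescaling $\R^d$ leaves $\I$ and $\ell$ unchanged, so assume $R=4$. We may assume $W>0$, since a profile that vanishes somewhere vanishes everywhere. Let $K=k+1$. In this proof only, set
\[
\eta_j=2^j\epsilon,\qquad\lambda_j=\min\{\Lambda,W(\eta_j)\},\qquad r_j=4\eta_j/\lambda_j\qquad(j\ge0).
\]
Both $\lambda_j$ and $r_j$ are nondecreasing, and $r_j\ge4\eta_j/\Lambda$.

Since $\min\{\Lambda,W(\eta)\}/\eta$ is nonincreasing, $\I\le256\sum_{j\ge0}r_j^{-2}$. A term with $r_j>\frac14$ is at most $\min\{16,\Lambda^2/\eta_j^2\}$, so these terms sum to $\cO(\ell)$. If there are no other terms, we are done. Otherwise let $J$ be the last index with $r_J\le\frac14$. It suffices to prove
\begin{equation}\label{eq:goal}
\sum_{j=0}^Jr_j^{-2}=\cO(K).
\end{equation}

\emph{Step 1: the instance.} Take the vectors of Lemma~\ref{lem:gauss}. Give class $0$ the cost $0$, and class $j\ge1$ the cost $\eta_{j-1}=\lambda_jr_j/8$. As \emph{extra} vectors, add the vertices of a polytope lying between $\mathbb B$ and $2\mathbb B$, each with cost $\lambda_J/4$. List all vectors as $v_1,\dots,v_M$, with costs $c_1,\dots,c_M$. For $\xi\in[0,1]^M$ and the standard basis $\mathbf e_i$ of $\R^M$, define
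\[
\X_\xi=\operatorname{conv}\{(\mathbf e_i,\xi_i):i\le M\}\subset\R^{M+1},\qquad
A(\alpha,t)=\sum_i\alpha_iv_i,\qquad
f(\alpha,t)=\sum_i\alpha_ic_i .
\]
Let $g=\frac12\lambda_J\norm\cdot$ in the Lipschitz case, and let $g$ be the indicator of $\{0\}$ in the other case. The \lmo\ returns the first minimizing vertex, and the starting point is the first vertex.

We have $\diam A\X_\xi\le4$. Since $f,g\ge0$ and the hull of class $0$ contains $0$, we get $F^\star=0$ and $G(0)=0$. Pairs with $z=0$ show that $G(y)\ge r_j\norm y-(\text{cost of class }j)$. Hence, for $\eta_{j-1}<\eta\le\eta_j$ and $j\le J$ (with $\eta_{-1}=0$),
\[
w(\eta)\le4\eta/r_j=\eta\lambda_j/\eta_j\le W(\eta).
\]
Now let $\eta>\eta_J$, so that $W(\eta)\ge\lambda_J$. In the Lipschitz case, $w(\eta)\le\lambda_J$. In the indicator case, the extra vectors give $G(y)\ge\norm y-\lambda_J/4$. Then $w(\eta)\le\lambda_J/2+2\eta\le W(\eta)$, because $W(\eta)\ge4\eta$. So the instance belongs to the class for every $\xi$.

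\emph{Step 2: the output is sparse.} Draw $\xi$ uniformly and fix the random seed of the method. Consider a sequence $I$ of at most $K$ indices. If the method sees the vertices indexed by $I$, its output $x=(\alpha,t)$ is a function of $(\xi_i)_{i\in I}$ alone. Membership in $\X_\xi$ requires $t=\sum_i\alpha_i\xi_i$. If $\alpha_i\ne0$ for some $i\notin I$, then given the other coordinates this equation holds for at most one value of $\xi_i$. There are finitely many sequences $I$. So, almost surely, $\alpha$ is a probability vector with at most $K$ nonzero entries.

For both choices of $g$, we have $\Err_\Lambda(x,z)\ge f(x)+\frac12\lambda_J\norm{Ax}$. The assumed guarantee therefore yields a probability vector $\alpha$ with at most $K$ nonzero entries such that
\begin{equation}\label{eq:budget}
\sum_i\alpha_ic_i+\frac{\lambda_J}2\Big\Vert\sum_i\alpha_iv_i\Big\Vert\le\epsilon .
\end{equation}
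The extra vectors have total weight at most $4\epsilon/\lambda_J\le r_J\le\frac14$. Let $U$ be the rest of the support of $\alpha$, and let $v=\sum_{i\in U}\alpha_iv_i$. The extra vectors have norm at most $2$, so \eqref{eq:budget} and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:v}
\norm v\le8\epsilon/\lambda_J,\qquad\norm{\alpha_U}\ge\tfrac34K^{-1/2}.
\end{equation}

\emph{Step 3: one inequality per level.} Let $k_l$ be the number of elements of $U$ in class $l$, and let $m_j=\sum_{l\le j}k_lr_l^2$. Fix $j\le J$ and put $\zeta=8\epsilon/\lambda_j=2^{1-j}r_j$. By \eqref{eq:v}, $\norm v\le\zeta$. A vector of class above $j$ costs at least $\lambda_jr(i)/8$, so \eqref{eq:budget} gives
\begin{equation}\label{eq:high}
\sum_{i\in U\text{ of class}>j}\alpha_i\,r(i)\le\zeta .
\end{equation}
Let $S$ consist of those $i\in U$ that have class at most $j$ or satisfy $\alpha_i\ge\zeta r(i)$. Let $T=U\setminus S$. From \eqref{eq:high},
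\[
\mu(S)\le m_j+1,\qquad\sum_{i\in T}\alpha_ir(i)\le\zeta,\qquad\norm{\alpha_T}^2\le\zeta\sum_{i\in T}\alpha_ir(i)\le\zeta^2 .
\]
Let $S'=\{i\in T:\norm{\Pi_Sv_i}>8r(i)\}$. Then $32\mu(S')\le\frac12\sum_{i\in S'}\norm{\Pi_Sv_i}^2$, so Lemma~\ref{lem:gauss}(iii) gives $\sum_{i\in S'}\norm{\Pi_Sv_i}^2\le64\mu(S)$. Apply $\Pi_S$ to $v$, and split $T$ into $T\setminus S'$ and $S'$:
\[
\Big\Vert\sum_{i\in S}\alpha_iv_i\Big\Vert\le\norm v+\sum_{i\in T}\alpha_i\norm{\Pi_Sv_i}\le\zeta+8\zeta+8\zeta\sqrt{\mu(S)} .
\]
By \eqref{eq:v} and Lemma~\ref{lem:gauss}(ii),
\[
\tfrac34K^{-1/2}\le\norm{\alpha_T}+\norm{\alpha_S}\le\zeta+4e^{4\mu(S)}\zeta\big(9+8\sqrt{\mu(S)}\big)\le69\,\zeta\,e^{5(m_j+1)} .
\]
Thus $2^{j+1}\le C_1r_j\sqrt K\,e^{5m_j}$ for an absolute constant $C_1$. Take logarithms and use $\log t\le t^2$ with $t=C_1r_0\sqrt K$:
\begin{equation}\label{eq:partial}
(j+1)\log2\le5m_j+\log(r_j/r_0)+C_1^2Kr_0^2\qquad(0\le j\le J).
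\end{equation}

\emph{Step 4: summing the levels.} Since $m_0\le Kr_0^2$, the case $j=0$ gives $r_0^{-2}=\cO(K)$. Define $a_0=5k_0r_0^2+C_1^2Kr_0^2$ and $a_l=5k_lr_l^2+\log(r_l/r_{l-1})$ for $l\ge1$. By \eqref{eq:partial}, all partial sums of the numbers $a_l-\log2$ are nonnegative. The weights $r_l^{-2}$ are positive and nonincreasing, so summation by parts gives
\[
\log2\sum_{l=0}^Jr_l^{-2}\le\sum_{l=0}^Ja_lr_l^{-2}\le5K+C_1^2K+\int_{r_0}^\infty\frac{dt}{t^3}=(5+C_1^2)K+\frac1{2r_0^2}=\cO(K).
\]
This is \eqref{eq:goal}. \hfill$\square$

\end{document}
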